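\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\vv{{\mathcal V}}
\def\ee{{\mathcal E}}
\def\bb{{\mathcal B}}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\K{{\mathbb K}}
\def\F{{\mathbb F}}
\def\PP{{\mathbb P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{question}[lemma]{Question}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The number of observation times in phase retrieval\\ for Schr\"odinger equations on finite graphs}
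\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every connected graph and a generic potential, we determine up to a universal factor the number of times at which the modulus of a solution of the Schr\"odinger equation has to be observed in order to recover every initial state. This number is of order $n/\rho$, where $n\geq4$ is the number of vertices and $\rho$ is the largest rank of the adjacency matrix across a cut. It never exceeds $n$, it equals $n$ on the complete graph, and it is bounded independently of $n$ on graphs of bounded degree.
\end{abstract}

\section{Introduction}

In phase retrieval one tries to recover a function from measurements that retain only moduli. The model case in quantum mechanics is Pauli's problem, in which the data are the position and momentum densities of a state. These two densities do not suffice, and a natural way to collect more data is to let the state evolve and to measure its position density repeatedly.

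For the free Schr\"odinger equation on the line, the densities at all times determine the state up to a global phase, that is, a factor in $\T=\{z\in\C:|z|=1\}$ \cite{Ja14}. Pineau, Ramos and Taylor \cite{PRT} proved uniqueness from an interval of times for a large class of potentials, while Fang and Hou \cite{FH} showed that no finite set of times is enough in the free case.

Jaming \cite{Ja25} proposed to study the same problem on graphs. Let $\Gamma=(\vv,\ee)$ be a finite connected graph with $\vv=\{1,\ldots,n\}$ and adjacency matrix $A$. Given a potential $W:\vv\to\R$, we consider
\begin{equation}\label{eq:schr}
i\partial_tu=Hu,\qquad u(0,\cdot)=u_0,\qquad H=-\Delta+W=\diag(V)-A,
\end{equation}
where $V_x=\deg(x)+W(x)$. We say that a set $T\subset\R$ {\em does phase retrieval} if any two solutions such that $|u|=|v|$ on $T\times\vv$ differ by a global phase. Write $\lambda_1\leq\cdots\leq\lambda_n$ for the eigenvalues of $H$ and $\phi_1,\ldots,\phi_n$ for a corresponding real orthonormal basis of eigenvectors. The main theorem of \cite{Ja25}, as completed by Jaming and Mayeli, is the following.

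\begin{proposition}[Jaming \cite{Ja25}, Jaming--Mayeli \cite{JM}]\label{prop:JM}
Suppose that the differences $\lambda_j-\lambda_l$, $j\neq l$, are pairwise distinct, that the supports of any two of the $\phi_j$ meet, and that the matrix $(\phi_j(x)^2)$ is invertible. Then every interval of positive length does phase retrieval. On each connected graph, these hypotheses hold for all $W$ outside a proper algebraic subset of $\R^n$.
\end{proposition}

The genericity statement and the invertibility hypothesis come from \cite{JM}. That hypothesis cannot simply be omitted: on the triangle with $W=(0,1,1)$ the other two hold, but the eigenvectors $(\pm\sqrt2,1,1)$ have the same modulus.

Jaming also asked whether the set of times can be reduced \cite[Question I.2]{Ja25}. It is observed in \cite{JM} that a finite set suffices, because $|u(\cdot,x)|^2$ is an exponential polynomial. This polynomial has $n^2-n+1$ frequencies, so interpolating it takes about $n^2$ times. In comparison, four generic orthonormal bases of $\C^n$ do phase retrieval \cite{MV}, and three never do when $n\geq5$ (see \cite{CHST}). Kech \cite{Ke} has counted the times needed in tomography with a given evolution and a generic measurement. These upper bounds do not apply here, since the measurement is prescribed and the graph fixes all the off-diagonal entries of $H$.

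\begin{question}
Given $\Gamma$ and a generic potential, what is the smallest size of a set of times that does phase retrieval?
\end{question}

One might expect the answer to be four, or at least bounded. In fact it depends on the graph. Write $A[I,J]$ for the submatrix of $A$ with rows in $I$ and columns in $J$, and define the {\em maximal cut-rank} of $\Gamma$ by
$$
\rho=\max_{S\subset\vv}\ \rk A[\vv\setminus S,S],
$$
the rank being taken over $\R$. Thus $1\leq\rho\leq n/2$.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a connected graph with $n\geq4$ vertices.
\begin{enumerate}
\item[(i)] For every real potential, a set of times that does phase retrieval has at least $\dfrac{n}{3\rho}$ elements. If $\Gamma$ is complete, it has at least $n$ elements.
\item[(ii)] Let $m=\min\bigl(n,\lceil 72\,n/\rho\rceil\bigr)$. For every $W$ outside a proper algebraic subset of $\R^n$, the set $\{t_1,\ldots,t_m\}$ does phase retrieval for all $(t_1,\ldots,t_m)\in\R^m$ outside the zero set of a non-zero real analytic function.
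\end{enumerate}
\end{theorem}

So, for a generic potential, the interval in Proposition \ref{prop:JM} can be replaced by $O(n/\rho)$ times drawn at random from it, and this order is optimal on {\em every} connected graph. On the complete graph the smallest number of times is exactly $n$. We will also see that $144d$ times suffice when all degrees are at most $d$, and that $145$ times suffice on almost all graphs. We have not tried to optimise the constant $72$.

Part (ii) uses dimension counts of the kind introduced in phase retrieval in \cite{BCE,CEHV}. The difficulty is that the $n$ equations obtained at one time may be far from independent. Most of the work consists in showing that this happens only when $\rho$ is small.

Section \ref{sec:lower} contains the proof of (i). In Section \ref{sec:generic} we study the eigenvectors for a generic potential and obtain the estimate that leads to $n$ times. Section \ref{sec:rank} brings in the cut-rank, completes the proof of (ii) and ends with examples.

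\section{Schr\"odinger equations with an arbitrary potential}\label{sec:lower}

The lower bound comes from solutions that the off-diagonal part of $H$ does not affect at the observation times. Let $\rho^*$ be the smallest rank of $A+D$ as $D$ runs over the real diagonal matrices. For the complete graph, $D=I$ gives $\rho^*=1$. In general, a standard Schur complement argument compares $\rho^*$ with $\rho$.

\begin{lemma}\label{lem:rho}
We have $\rho\leq\rho^*\leq3\rho$.
\end{lemma}

\begin{proof}
The first inequality is clear. Choose disjoint sets $I,J$ of $\rho$ vertices such that $A[I,J]$ is invertible, let $K=\vv\setminus(I\cup J)$ and put
$$
C=A[K,K]-A[K,J]A[I,J]^{-1}A[I,K].
$$
If $x\neq y$ are in $K$, then $A[I\cup\{x\},J\cup\{y\}]$ is singular by the definition of $\rho$, which means that $C_{xy}=0$. So $C$ is diagonal. Take $D=-C$ on $K$ and $D=0$ elsewhere. Then $(A+D)[I\cup K,J\cup K]$ has rank $\rho$, and $A+D$ is obtained from it by adding $\rho$ rows and $\rho$ columns.
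\end{proof}

Theorem \ref{th:main}(i) is therefore a consequence of the next statement.

\begin{proposition}\label{prop:lower}
Let $W$ be any real potential and let $t_1,\ldots,t_m\in\R$ with $1\leq m<n/\rho^*$. There are two non-zero solutions of \eqref{eq:schr}, with orthogonal initial data, that have the same modulus at each $t_k$.
\end{proposition}

\begin{proof}
Write $H=\diag(U)-B$ with $U$ real and $B=A+D$ of rank $\rho^*$. Assume first that the $U_x$ are distinct. The conditions
$$
Be^{-it_kH}g_0=0,\qquad k=1,\ldots,m,
$$
amount to at most $m\rho^*<n$ linear equations, so they are satisfied by a unit vector $g_0$. Put $g(t)=e^{-itH}g_0$.

The vector $g_0$ is not an eigenvector of $H$. Otherwise $g(t_1)$ would be an eigenvector of $\diag(U)$, hence supported at one vertex, and a column of $B$ would vanish. This is impossible as $\Gamma$ is connected. We may thus set $\lambda=\scal{Hg_0,g_0}$, $\tau=\|(H-\lambda)g_0\|^{-1}$ and
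$$
u_\pm=g\pm i\tau(H-\lambda)g.
$$
These are two solutions, and their initial data are orthogonal and of norm $\sqrt2$. Since $Bg(t_k)=0$,
$$
u_\pm(t_k,x)=\bigl(1\pm i\tau(U_x-\lambda)\bigr)g(t_k,x),
$$
so that $|u_+(t_k,x)|=|u_-(t_k,x)|$.

An arbitrary potential is a limit of potentials for which the $U_x$ are distinct. Along a subsequence the corresponding initial data converge, and the limits have the required properties.
\end{proof}

\section{Schr\"odinger equations with a generic potential}\label{sec:generic}

We first replace the times by points of a torus. For $z\in(\C^*)^n$ and a complex $n\times n$ matrix $X$, define a function on $\vv$ by
$$
L_z(X)=\sum_{j,l=1}^nz_jz_l^{-1}X_{jl}\,\phi_j\phi_l.
$$
If $u_0=\sum a_j\phi_j$ and $v_0=\sum b_j\phi_j$, then
\begin{equation}\label{eq:L}
|u(t,\cdot)|^2-|v(t,\cdot)|^2=L_z(aa^*-bb^*)\qquad\text{for }z=(e^{-i\lambda_jt})_{j=1}^n.
\end{equation}

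\begin{definition}
The {\em bad set} $\bb_m(W)$ consists of those $(z^1,\ldots,z^m)\in(\T^n)^m$ for which there are linearly independent $a,b\in\C^n$ with $L_{z^k}(aa^*-bb^*)=0$ for $k=1,\ldots,m$.
\end{definition}

Our goal is to show that this set has measure zero. Until the proof of Theorem \ref{th:main}(ii), {\em we assume that the $n$ values of $W$ are algebraically independent over $\Q$}. The same is then true of $V_1,\ldots,V_n$. Let $\K$ be the algebraic closure of $\Q(V)=\Q(V_1,\ldots,V_n)$ in $\C$.

The following lemma is not new; see \cite[Section 5]{Li} for a statement of this type. We include a proof.

\begin{lemma}\label{lem:galois}
The polynomial $\chi(\zeta)=\det(H-\zeta)$ is irreducible over $\Q(V)$, and its Galois group is the symmetric group $S_n$.
\end{lemma}

\begin{proof}
We use induction on $n\geq1$, the case $n=1$ being trivial. Number the vertices so that $\Gamma$ stays connected when $n$ is removed. Let $H_1$ be $H$ without its last row and column, $\chi_1(\zeta)=\det(H_1-\zeta)$ and $\F=\Q(V_1,\ldots,V_{n-1})$. Then
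$$
\chi=(V_n-\zeta)\chi_1-\theta,\qquad \theta=e^T\mathrm{adj}(H_1-\zeta)\,e\in\F[\zeta],
$$
where $e\neq0$ is the indicator vector of the neighbours of $n$. The degree of $\theta$ is exactly $n-2$ and $\chi_1$ is irreducible of degree $n-1$, so they are coprime. As $\chi$ has degree one in $V_n$, it is irreducible in $\F[V_n,\zeta]$, hence over $\F(V_n)$. Its Galois group is thus transitive.

Put $\eta=1/V_n$ and let $\F_1$ be the splitting field of $\chi_1$ over $\F$. Since $\eta\chi\equiv\chi_1$ modulo $\eta$, Hensel's lemma lifts each root of $\chi_1$ to a unique root of $\chi$ in $\F_1[[\eta]]$. In particular $\chi$ splits in $\F_1((\eta))$. The group $\mathrm{Gal}(\F_1/\F)=S_{n-1}$ acts on this field coefficientwise. It fixes $\F(V_n)$ and induces every permutation of the $n-1$ lifted roots. A transitive subgroup of $S_n$ that contains $S_{n-1}$ is $S_n$.
\end{proof}

Consequently the eigenvalues are simple and $\phi_j\in\K^n$. Moreover, for every permutation $\pi$, some automorphism of $\K$ over $\Q(V)$ sends each $\phi_j$ to $\pm\phi_{\pi(j)}$.

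Next, algebraic independence allows us to treat the potential as if it were very large. Let $\PP$ be the field of formal Puiseux series in $\eps$ with complex coefficients, which is algebraically closed. We write $\ord$ for the smallest exponent in a series, with $\ord0=+\infty$, and $o(1)$ for any series of positive order. We will often use the following fact: if the entries of a matrix have non-negative order, then replacing them by their constant terms does not increase the rank.

For two vertices $x,y$ put
$$
\gamma_y(x)=\sum\ \prod_{k=1}^{\dist(x,y)}\frac1{V_{x_k}-V_y},
$$
where the sum runs over the shortest paths $y=x_0,x_1,\ldots,x_{\dist(x,y)}=x$. In particular $\gamma_y(y)=1$. The numbers $(V_{x'}-V_y)^{-1}$, $x'\neq y$, are algebraically independent, so $\gamma_y(x)\neq0$. The first half of the next lemma is classical perturbation theory.

\begin{lemma}\label{lem:embed}
Over $\PP$, the matrix $\eps^{-1}\diag(V)-A$ has eigenvalues $\eps^{-1}(V_y+o(1))$, $y\in\vv$, with eigenvectors
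\begin{equation}\label{eq:psi}
\psi_y(x)=\eps^{\dist(x,y)}\bigl(\gamma_y(x)+o(1)\bigr).
\end{equation}
For every bijection $\pi:\{1,\ldots,n\}\to\vv$ there is a field embedding $\iota:\K\to\PP$ such that $\iota(V_x)=V_x/\eps$ for all $x$ and $\iota(\phi_j)$ is a non-zero multiple of $\psi_{\pi(j)}$ for all $j$.
\end{lemma}

\begin{proof}
The spectrum of $\diag(V)-\eps A$ is simple at $\eps=0$. This matrix therefore has eigenvalues $\mu_y=V_y+o(1)$ and eigenvectors $\psi_y=\delta_y+o(1)$ that are power series in $\eps$. For $x\neq y$,
$$
\psi_y(x)=\frac{\eps}{V_x-\mu_y}\sum_{x'\sim x}\psi_y(x').
$$
Induction on $k$ gives $\ord\psi_y(x)\geq\min(k,\dist(x,y))$ for all $k$. Then \eqref{eq:psi} follows from the same identity by induction on $\dist(x,y)$.

The elements $V_x/\eps$ are algebraically independent over $\Q$, so $V_x\mapsto V_x/\eps$ defines an embedding of $\Q(V)$ in $\PP$, which extends to $\K$. It maps the $\phi_j$ to multiples of the $\psi_y$ in some order. By Lemma \ref{lem:galois}, we obtain any order by composing with an automorphism of $\K$.
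\end{proof}

The link between large Galois groups and non-vanishing minors, which appears in the next lemma, is due to Emmrich \cite{Em}.

\begin{lemma}\label{lem:minors}
The eigenvalues of $H$ are linearly independent over $\Q$, and every square submatrix of $(\phi_j(x))_{x,j}$ is invertible. In particular:
\begin{enumerate}
\item[(a)] a non-trivial linear combination of at most $k$ of the $\phi_j$ has at most $k-1$ zeros;
\item[(b)] if $j\neq l$, the function $\phi_j/\phi_l$ takes $n$ distinct values.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying $\iota$ to a rational relation between the $\lambda_j$ and taking the coefficient of $\eps^{-1}$ gives a rational relation between the $V_x$, which must be trivial. For a submatrix with rows $I$ and columns $J$, choose $\pi$ with $\pi(J)=I$ and note that $(\psi_y(x))_{x,y\in I}$ is the identity matrix up to $o(1)$.
\end{proof}

This is enough to treat $n$ times on any connected graph.

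\begin{proposition}\label{prop:n}
If $n\geq4$, then $\bb_n(W)$ has measure zero.
\end{proposition}

\begin{proof}
We first check that, for distinct $k,l<n$,
\begin{equation}\label{eq:indep}
\phi_k^2,\quad\phi_k\phi_n,\quad\phi_l\phi_n,\quad\phi_n^2\quad\text{are linearly independent.}
\end{equation}
The last three are independent since $\phi_n$ has no zero. If $\phi_k^2$ were in their span, then $\phi_k^2/\phi_n$ would be orthogonal to $\phi_j$ for all $j\notin\{k,l,n\}$. There is such a $j$ because $n\geq4$. An automorphism of $\K$ inducing the transposition of $j$ and $l$ then shows that $\phi_k^2/\phi_n$ is also orthogonal to $\phi_l$. It is thus a combination of $\phi_k$ and $\phi_n$, so that $\phi_k/\phi_n$ satisfies a quadratic equation. This contradicts Lemma \ref{lem:minors}(b).

Consider now the set of all $(z^1,\ldots,z^n)\in((\C^*)^n)^n$ for which some non-zero complex matrix $X$ of rank at most $2$ satisfies $L_{z^k}(X)=0$ for all $k$. It contains $\bb_n(W)$, and it is Zariski closed because these matrices form a projective variety. As the zero set of a non-zero polynomial has measure zero in the torus, it suffices to find one point outside this set.

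Take $z^n=(1,\ldots,1)$. For $k<n$, let $z^k$ be obtained from $z^n$ by changing the $k$-th coordinate to a real number $\sigma_k>1$. Suppose that there is a matrix $X$ as above. For $k<n$,
$$
0=L_{z^k}(X)-L_{z^n}(X)=(1-\sigma_k^{-1})\,\phi_k\sum_{l\neq k}(\sigma_kX_{kl}-X_{lk})\phi_l,
$$
so $X_{lk}=\sigma_kX_{kl}$ for $l\neq k$. Since $\sigma_k\sigma_l\neq1$, it follows that $X_{kl}=0$ for distinct $k,l<n$. Setting $y_k=X_{kn}+X_{nk}$, we also get
$$
X_{kn}=\frac{y_k}{1+\sigma_k},\qquad X_{nk}=\frac{\sigma_ky_k}{1+\sigma_k},
$$
and the equation $L_{z^n}(X)=0$ becomes
\begin{equation}\label{eq:arrow}
\sum_{k\leq n}X_{kk}\phi_k^2+\sum_{k<n}y_k\phi_k\phi_n=0.
\end{equation}

Let $E=\{k<n:X_{kk}\neq0\}$. The rank condition gives $|E|\leq2$. If $E$ were empty, dividing \eqref{eq:arrow} by $\phi_n$ would give $X=0$. So let $k\in E$. For $l\notin E\cup\{n\}$, the principal minor of $X$ on $\{k,l,n\}$ is $-X_{kk}X_{ln}X_{nl}$, whence $y_l=0$. Therefore \eqref{eq:arrow} involves only indices in $E\cup\{n\}$.

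By \eqref{eq:indep}, $E$ has two elements $k,l$, and the relation \eqref{eq:arrow} is unique up to a scalar. In other words, $(X_{kk},X_{ll},X_{nn},y_k,y_l)$ is proportional to a vector $(\alpha_k,\alpha_l,\alpha_n,\beta_k,\beta_l)$ that depends on $E$ but not on $\sigma$. Here $\alpha_k\alpha_l\neq0$, and $(\alpha_n,\beta_k,\beta_l)\neq0$ by Lemma \ref{lem:minors}(b). The vanishing of the principal minor on $\{k,l,n\}$ now reads
$$
\alpha_n=\frac{\sigma_k}{(1+\sigma_k)^2}\,\frac{\beta_k^2}{\alpha_k}+\frac{\sigma_l}{(1+\sigma_l)^2}\,\frac{\beta_l^2}{\alpha_l},
$$
which is a non-trivial equation in $\sigma$. There are finitely many possible sets $E$, so we can choose $\sigma$ satisfying none of these equations. For this choice there is no $X$.
\end{proof}

\section{Schr\"odinger equations on graphs of large cut-rank}\label{sec:rank}

The obstruction of Section \ref{sec:lower} arose because $H$ differs from a multiplication operator by a matrix of low rank. Any real function of $H$ with this property would lead to a similar obstruction. We first show that, apart from degenerate cases, such a function exists only when $\rho$ is small, even if we restrict attention to part of the spectrum.

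It is convenient to state this in homogeneous form. For $p,q\in\C^2$ we write $p\wedge q=p_1q_2-p_2q_1$. We still assume that the values of $W$ are algebraically independent, and that $n\geq4$.

\begin{proposition}\label{prop:rigid}
Let $r\geq1$ be an integer and $S\subset\{1,\ldots,n\}$. Let $w_x$, $x\in\vv$, and $f_j$, $j\in S$, be non-zero vectors in $\C^2$ such that no $r+1$ of the $f_j$ are parallel. If the matrix
$$
\bigl((w_x\wedge f_j)\,\phi_j(x)\bigr)_{x\in\vv,\,j\in S}
$$
has rank at most $r$, then $\min(|S|,\rho)\leq7r+2$.
\end{proposition}

\begin{proof}
Suppose not. After discarding some columns, we have $|S|=7r+3\leq\rho$.

\smallskip
{\em Step 1: passing to Puiseux series.}
After a linear change of coordinates in $\C^2$ and a rescaling of the vectors, all their second coordinates equal $1$. We then regard $w_x$ and $f_j$ as scalars, with $w_x-f_j$ in place of $w_x\wedge f_j$. The rank condition, together with those inequalities $f_j\neq f_l$ that hold, is a system of polynomial equations and inequations over $\K$. By the Nullstellensatz, we may assume that $w_x,f_j\in\K$.

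Since $|S|\leq\rho$, there is a set $S'$ of $|S|$ vertices such that $A[\vv\setminus S',S']$ has rank $|S|$: take $|S|$ independent columns in a cut of rank $\rho$. Apply the embedding of Lemma \ref{lem:embed} with $\pi(S)=S'$, and identify $j$ with $\pi(j)$. From now on $S$ is a set of vertices with
\begin{equation}\label{eq:full}
\rk A[\vv\setminus S,S]=|S|=7r+3,
\end{equation}
the $w_x$ and $f_j$ belong to $\PP$, no $r+1$ of the $f_j$ are equal, and the matrix
$$
M=\bigl((w_x-f_j)\psi_j(x)\bigr)_{x\in\vv,\,j\in S}
$$
has rank at most $r$.

Applying one M\"obius transformation to all the $w_x$ and $f_j$ only rescales the rows and columns of $M$. We use this twice. Among the subsets of $S$ with $2r+1$ elements, let $J_0$ maximise $\nu=\min_{j,l\in J_0}\ord(f_j-f_l)$, which is finite. Fix $j_0\in J_0$ and apply $\zeta\mapsto\eps^{-\nu}(\zeta-f_{j_0})$. Now at least $2r+1$ of the $f_j$ have non-negative order and, by maximality, no $2r+1$ of those have the same constant term. Next apply $\zeta\mapsto1/(\zeta-\zeta_0)$, where $\zeta_0\in\C$ is not the constant term of any $w_x$ or $f_j$.

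All the $w_x$ and $f_j$ now have non-negative order. Denote their constant terms by $w^0_x$ and $f^0_j$. At least $2r+1$ of the $f_j^0$ are non-zero, and each non-zero value occurs at most $2r$ times among them.

\smallskip
{\em Step 2: two groups of columns.}
By \eqref{eq:psi}, the constant term of $M[S,S]$ is the diagonal matrix with entries $w_j^0-f_j^0$. Hence
$$
S_0=\{j\in S:w_j^0=f_j^0\}\qquad\text{satisfies}\qquad|S\setminus S_0|\leq r.
$$
At least $r+1$ elements $j$ of $S_0$ have $w_j^0\neq0$. Group them according to the value of $w^0_j$, which gives classes of size at most $2r$. Some union of these classes has between $r+1$ and $2r$ elements: either one class has more than $r$ elements, or we add classes one at a time until the size exceeds $r$.

Let $J_1$ consist of $r+1$ elements of this union. Let $J_2$ consist of $r+1$ elements of $S_0$ outside it, which is possible since $|S_0|\geq6r+3$. Then the two sets
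$$
B_i=\{x\in\vv:\ w_x^0=w_j^0\text{ for some }j\in J_i\},\qquad i=1,2,
$$
are disjoint, and $J_i\subset B_i$.

\smallskip
{\em Step 3: most of the $w_x^0$ are algebraically independent.}
Let $\tau$ be the transcendence degree of $\Q(w_x^0:x\in\vv)$ over $\Q$. We claim that
\begin{equation}\label{eq:trdeg}
n\leq\tau+|B_i|+r,\qquad i=1,2.
\end{equation}
The columns of $M$ indexed by $J_i$ are dependent. So there are a non-empty set $J\subset J_i$ and series $\xi_j=\eps^{h_j}(\kappa_j+o(1))$, $j\in J$, with $h_j\in\Q$ and $\kappa_j\in\C^*$, such that
\begin{equation}\label{eq:dep}
\sum_{j\in J}\xi_j(w_x-f_j)\psi_j(x)=0,\qquad x\in\vv.
\end{equation}
We may assume that one of the $\kappa_j$ is $1$. Let $\F$ be the algebraic closure in $\C$ of the field generated by all the $w_x^0$, by the $V_x$ with $x\in B_i$, and by the $\kappa_j$. Its transcendence degree is at most $\tau+|B_i|+r$. To prove \eqref{eq:trdeg}, it is enough to show that $\F$ contains every $V_x$.

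Put $h(x)=\min_{j\in J}\bigl(h_j+\dist(j,x)\bigr)$, and let $J(x)$ be the set of those $j$ that attain the minimum. Suppose that $V_x\notin\F$ for some $x$, and choose such an $x$ with $h(x)$ minimal. Then $x\notin B_i$. The coefficient of $\eps^{h(x)}$ in \eqref{eq:dep} gives
$$
\sum_{j\in J(x)}\frac{\alpha_j}{V_x-V_j}=0,\qquad\text{where }\alpha_j=\kappa_j\,(w_x^0-w_j^0)\,(V_x-V_j)\gamma_j(x).
$$
Each $\alpha_j$ is non-zero because $x\notin B_i$. The factor $(V_x-V_j)\gamma_j(x)$ is a rational function over $\Q$ of the $V_y$, where $y\neq x$ lies on a shortest path from $j$ to $x$. For such a vertex $y$,
$$
h(y)\leq h_j+\dist(j,y)<h_j+\dist(j,x)=h(x),
$$
so $V_y\in\F$. Hence $\alpha_j\in\F$. The $V_j$, $j\in J(x)$, are distinct elements of $\F$, so $\sum_j\alpha_j/(\zeta-V_j)$ is a non-zero element of $\F(\zeta)$. It vanishes at $V_x$, and thus $V_x\in\F$. This contradiction proves \eqref{eq:trdeg}.

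On the other hand, $\tau$ is at most the number of distinct values of $w^0$, so
$$
\tau\leq n-|B_1|-|B_2|+2(r+1).
$$
Together with \eqref{eq:trdeg} for $i=1$, this gives $|B_2|\leq3r+2$. Then \eqref{eq:trdeg} for $i=2$ gives $\tau\geq n-4r-2$. We may therefore fix $F\subset\vv$ with $|\vv\setminus F|\leq4r+2$ such that the $w_x^0$, $x\in F$, are algebraically independent over $\Q$.

\smallskip
{\em Step 4: back to the adjacency matrix.}
By \eqref{eq:psi}, the entries of $\eps^{-1}M[\vv\setminus S,S]$ have non-negative order, and their constant terms are
$$
N_{xj}=A_{xj}\,\frac{w_x^0-f_j^0}{V_x-V_j}.
$$
So $N$ has rank at most $r$, and the matrix with entries $V_xN_{xj}-N_{xj}V_j$ has rank at most $2r$. In particular, the same bound holds for its submatrix
$$
\bigl(A_{xj}(w_x^0-w_j^0)\bigr)_{x\in F\setminus S,\ j\in F\cap S_0}.
$$
The minors of order $2r+1$ of this submatrix are integer polynomials evaluated at algebraically independent numbers, so these polynomials vanish identically. Substituting $1$ for $w_x^0$ when $x\notin S$, and $0$ when $x\in S$, we obtain
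$$
\rk A[F\setminus S,F\cap S_0]\leq2r.
$$
This matrix comes from $A[\vv\setminus S,S]$ by deleting at most $(4r+2)+r$ rows and columns in total. Thus $\rk A[\vv\setminus S,S]\leq7r+2$, which contradicts \eqref{eq:full}.
\end{proof}

We now bound from below the number of independent conditions that a single observation imposes on a given pair of states. To do so, we reduce the Jacobian matrix of these conditions to the form treated in Proposition \ref{prop:rigid}. As is usual in tropical geometry, we let $z$ go to infinity in the complex torus.

\begin{proposition}\label{prop:codim}
Let $a,b\in\C^n$ be linearly independent, let $S=\{j:(a_j,b_j)\neq(0,0)\}$ and $s=|S|$. Every irreducible component $Y$ of the algebraic set
$$
Z_{a,b}=\{z\in(\C^*)^S:\ L_z(aa^*-bb^*)=0\}
$$
has codimension $c\geq\min(s/36,\rho/16)$ in $(\C^*)^S$.
\end{proposition}

\begin{proof}
First, $c\geq1$. Indeed, if $L_z(aa^*-bb^*)$ vanished for all $z$, the matrix $aa^*-bb^*$, which has rank two, would be diagonal. Two of the functions $\phi_j^2$ would then be proportional, contrary to Lemma \ref{lem:minors}(b).

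Assume towards a contradiction that $s>36c$ and $\rho>16c$. We will use Proposition \ref{prop:rigid} in the following form.
\begin{quote}
$(*)$ A matrix $\bigl((f_j\wedge w_x)\phi_j(x)\bigr)$ with $n$ rows and more than $16c$ columns has rank greater than $c$, provided that the $f_j$ are non-zero, no $c+1$ of them are parallel, and at most $c$ of the $w_x$ are zero.
\end{quote}
To see this, replace each zero $w_x$ by a non-zero vector, which increases the rank by at most $c$. Then apply Proposition \ref{prop:rigid} with $r=2c$, noting that $14c+2\leq16c$.

For $j\in S$ put $p_j=(a_j,b_j)$ and $q_j=(\overline{b_j},\overline{a_j})$. These vectors are non-zero, each of the two families spans $\C^2$, and $p_j,p_l$ are parallel if and only if $q_j,q_l$ are. We have $L_z(aa^*-bb^*)(x)=P(x)\wedge Q(x)$, where
$$
P(x)=\sum_{j\in S}z_j\phi_j(x)p_j,\qquad Q(x)=\sum_{j\in S}z_j^{-1}\phi_j(x)q_j.
$$
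Applying $z_j\partial/\partial z_j$ to these equations gives the matrix
\begin{equation}\label{eq:jac}
G_{xj}=\phi_j(x)\bigl(z_j\,p_j\wedge Q(x)+z_j^{-1}\,q_j\wedge P(x)\bigr),\qquad x\in\vv,\ j\in S.
\end{equation}
Since the equations vanish on $Y$, which has codimension $c$, all minors of order $c+1$ of $G$ vanish on $Y$. Note that the whole setting is invariant under $(p,q,z)\mapsto(q,p,z^{-1})$.

\smallskip
{\em Step 1: a point of $Y$ near infinity.}
Choose $F\subset S$ with $|F|=s-c$ such that the projection $Y\to(\C^*)^F$ is dominant. There is a non-zero polynomial $g$ such that every point of $(\PP^*)^F$ at which $g\neq0$ lifts to a point of $Y$ with coordinates in $\PP^*$. If $e$ is a large integer, $g$ does not vanish at $(\eps^{e^j})_{j\in F}$. We thus obtain a point $z$ of $Y$ over $\PP$ for which the numbers $\ord z_j$, $j\in F$, are distinct.

Let $\alpha=\min_{j\in S}\ord z_j$ and $\beta=\max_{j\in S}\ord z_j$. At most one $j\in F$ satisfies $2\ord z_j=\alpha+\beta$. By the invariance noted above, we may assume that the set
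$$
F_1=\{j\in F:\ 2\ord z_j<\alpha+\beta\}
$$
has at least $(s-c-1)/2>17c$ elements.

Write $Q(x)=\eps^{-\beta}(Q_0(x)+o(1))$. Then $Q_0=\sum\kappa_j\phi_jq_j$, where the $\kappa_j$ are non-zero complex numbers and the sum runs over those $j$ with $\ord z_j=\beta$. There are between $1$ and $c+1$ such indices, as at most one of them lies in $F$. By Lemma \ref{lem:minors}(a), $Q_0$ has at most $c$ zeros.

For $j\in F_1$, the first term in \eqref{eq:jac} has order at least $\ord z_j-\beta$. The second has order at least $\alpha-\ord z_j$, which is strictly larger. Dividing column $j$ by $z_j\eps^{-\beta}$ and taking constant terms, we get
\begin{equation}\label{eq:limit}
\rk\bigl((p_j\wedge Q_0(x))\,\phi_j(x)\bigr)_{x\in\vv,\,j\in F_1}\leq c.
\end{equation}

\smallskip
{\em Step 2: many of the $p_j$ are parallel.}
By $(*)$ and \eqref{eq:limit}, there are $c+1$ indices $j\in F_1$ for which $p_j$ is parallel to one and the same vector $p\neq0$. If $p\wedge Q_0$ were non-zero at $c+1$ vertices, Lemma \ref{lem:minors} would give a non-zero minor of order $c+1$ in \eqref{eq:limit}. So $p\wedge Q_0$ has at least $n-c>c$ zeros. Being a combination of at most $c+1$ eigenvectors, it vanishes identically.

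Hence $Q_0(x)$ is a non-zero multiple of $p$ for at least $n-c>c$ vertices $x$. By Lemma \ref{lem:minors} and \eqref{eq:limit} again, $p_j\wedge p\neq0$ for at most $c$ indices $j\in F_1$. We conclude that there are a set $F_2\subset F_1$ with $|F_2|>16c$, a vector $q\neq0$ and non-zero scalars $\theta_j,\theta_j'$ such that
$$
p_j=\theta_jp,\qquad q_j=\theta'_jq,\qquad j\in F_2.
$$

\smallskip
{\em Step 3: a general point of $Y$.}
We return to complex points $z\in Y$. For $j\in F_2$, \eqref{eq:jac} reads $G_{xj}=(f_j\wedge w_x)\phi_j(x)$ with
$$
f_j=(\theta_jz_j,\ \theta_j'z_j^{-1}),\qquad w_x=\bigl(-q\wedge P(x),\ p\wedge Q(x)\bigr).
$$
The coordinates $z_j$, $j\in F_2$, are algebraically independent on $Y$. So at a general point of $Y$ no two of the $f_j$ are parallel.

The set $S'=\{j\in S:p\wedge q_j\neq0\}$ is non-empty because the $q_j$ span $\C^2$, and
$$
p\wedge Q(x)=\sum_{j\in S'}(p\wedge q_j)\,\phi_j(x)\,z_j^{-1}.
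$$
Suppose that this function of $z$ vanishes identically on $Y$ for $c+1$ vertices $x$. If $|S'|\leq c+1$, this contradicts Lemma \ref{lem:minors}(a). If $|S'|>c+1$, Lemma \ref{lem:minors} shows that we have $c+1$ independent linear equations in the coordinates $z_j^{-1}$, which is impossible as $Y$ has codimension $c$.

So at a general point of $Y$, at most $c$ of the $w_x$ vanish. By $(*)$, the rank of $G$ at such a point exceeds $c$. This is the desired contradiction.
\end{proof}

It remains to count dimensions and to go back from the torus to the time axis. We use the following standard facts on semi-algebraic sets \cite{BCR}. A projection of such a set is semi-algebraic and has no larger dimension. The dimension of the set is at most that of its projection plus the largest dimension of a fibre. Finally, the set has the same dimension as its Zariski closure.

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
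Assume first that the values of $W$ are algebraically independent. We show that $\bb_m(W)$ has measure zero. If $m=n$, this is Proposition \ref{prop:n}. Otherwise $m\geq72n/\rho\geq144$. For $1\leq s\leq n$, the number $c_s=\min(s/36,\rho/16)$ then satisfies $mc_s\geq4s$.

Fix $S\subset\{1,\ldots,n\}$ with $s$ elements. The linearly independent pairs $(a,b)$ with joint support $S$ and $\|a\|=1$ form a semi-algebraic set of dimension at most $4s-1$. For each such pair, the real dimension of $Z_{a,b}\cap\T^S$ is at most the complex dimension of $Z_{a,b}$, since Cayley transforms identify $\T^S$ locally with $\R^S\subset\C^S$. By Proposition \ref{prop:codim}, the set of $z\in\T^n$ with $L_z(aa^*-bb^*)=0$ thus has dimension at most $n-c_s$.

The set of all $(a,b,z^1,\ldots,z^m)$, with $(a,b)$ as above and $z^k\in\T^n$ such that $L_{z^k}(aa^*-bb^*)=0$ for each $k$, therefore has dimension at most
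$$
4s-1+m(n-c_s)\leq mn-1.
$$
Projecting to $(\T^n)^m$ and taking the union over $S$, we see that $\bb_m(W)$ has measure zero.

Now let $W$ vary. The set of pairs $(W,\mathbf z)\in\R^n\times(\T^n)^m$ such that $H$ has simple spectrum and $\mathbf z\in\bb_m(W)$ is semi-algebraic. Almost every $W$ has algebraically independent values, so this set has measure zero by Fubini's theorem. Hence some polynomial in $W,\mathbf z,\overline{\mathbf z}$ vanishes on it without vanishing on all of $\R^n\times(\T^n)^m$. Replacing conjugates by inverses and clearing denominators, we obtain a non-zero polynomial $R(W,\mathbf z)$ that vanishes on this set.

Let $\delta\geq1$ be a bound for the degree of $R$, and put
$$
\Pi(W)=\prod_{\substack{\ell\in\Z^n\setminus\{0\}\\ \|\ell\|_\infty\leq\delta}}(\ell_1\lambda_1+\cdots+\ell_n\lambda_n).
$$
This is a symmetric polynomial in the eigenvalues, hence a polynomial in $W$, and it is non-zero by Lemma \ref{lem:minors}. The potentials for which $\Pi(W)=0$ or $R(W,\cdot)\equiv0$ thus form a proper algebraic subset of $\R^n$.

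Take $W$ outside this subset. The spectrum of $H$ is then simple. Consider the function
$$
(t_1,\ldots,t_m)\longmapsto R\bigl(W,(e^{-i\lambda_jt_k})_{j,k}\bigr).
$$
Since $\Pi(W)\neq0$, distinct monomials of $R(W,\cdot)$ give exponentials with distinct frequency vectors. This real analytic function is therefore not identically zero. At any point where it does not vanish, $(e^{-i\lambda_jt_k})_{j,k}\notin\bb_m(W)$. By \eqref{eq:L}, two solutions with the same modulus at $t_1,\ldots,t_m$ then have linearly dependent initial data. They also have the same norm, so they differ by a global phase.
\end{proof}

We end by evaluating the bounds on some classes of graphs. The upper bounds below are for generic potentials and times, in the sense of Theorem \ref{th:main}(ii).

Suppose that all degrees are at most $d$, and let $S$ be one colour class of a spanning tree. The matrix $A[\vv\setminus S,S]$ has no zero row or column. A basis of its rows has at most $\rho$ elements, each with at most $d$ non-zero entries, and these entries meet every column. So $|S|\leq d\rho$, and in the same way $|\vv\setminus S|\leq d\rho$. Hence $n/\rho\leq2d$, and $144d$ times suffice whatever the size of the graph. This covers paths, cycles and grids of fixed dimension.

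If $\Gamma$ is a tree, $\rho$ is the size $\nu$ of a largest matching. Indeed, a non-zero minor across a cut yields a matching of the same size. Conversely, a matching yields a minor equal to $\pm1$, because a forest has at most one perfect matching. The number of times needed is thus of order $n/\nu$. Attaching $d-2\geq1$ leaves to each vertex of a path gives $n/\nu=d-1$, so the linear dependence on $d$ above cannot be improved.

For the Erd\H{o}s--R\'enyi graph $G(n,1/2)$, a fixed off-diagonal square block of order $\lfloor n/2\rfloor$ is a uniformly random $0$--$1$ matrix. By Koml\'os' theorem \cite{Ko}, it is invertible with probability tending to $1$. So, with probability tending to $1$, the graph is connected, $\rho=\lfloor n/2\rfloor$, and $145$ times suffice. Our argument does not decide whether four times already suffice for these graphs, or for paths.

\end{document}
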